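\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\title{\Large\bf The complexity of weighted envy-freeness up to any good for identical goods with entitlements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Suppose that all of $m$ identical goods must be allocated to $n$ agents with entitlements, whose utilities are strictly increasing and vanish at zero. We prove that, for utilities given as tables, deciding whether some allocation is weighted envy-free up to any good (WEFX) is NP-complete, even for concave utilities with all marginal values in $[1-\varepsilon,1]$. Under the Exponential Time Hypothesis, no algorithm runs in time $2^{o(n)}$ times a polynomial in the input length. This bound is tight: we count the WEFX allocations in time $2^{\mathcal{O}(n)}$ times such a polynomial. For power utilities we disprove an existence statement of Zaker and determine exactly when WEFX allocations exist for every $m$. For these utilities, existence can be decided with polynomially many comparisons and other steps in $n$ and $m$, but is NP-hard when $m$, the weights and the exponents are written in binary.
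\end{abstract}

\section{Introduction and related literature}

Seats in a parliament, processor cores and vaccine doses are identical goods: an agent cares only about how many of them she receives. Zaker \cite{Z} studies their allocation among agents with different entitlements and non-additive utilities. In his terminology, a $(1;F,W)$-scenario $S$, or simply a scenario, consists of agents $A_1,\ldots,A_n$, positive weights $W=(w_1,\ldots,w_n)$, strictly increasing utility functions $F=(f_1,\ldots,f_n)$ and $m$ copies of one good. We assume that $n\geq2$ and $f_i(0)=0$, and we write $[k]=\{1,\ldots,k\}$. An allocation is a vector $(x_1,\ldots,x_n)$ of non-negative integers with sum $m$. A utility is concave if its marginal values $f(x+1)-f(x)$ are non-increasing. Except in Section \ref{power}, the input of an algorithm is the list of rational numbers $w_i$ and $f_i(1),\ldots,f_i(m)$. Its length, denoted by $|S|$, is at least $nm$.

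The algorithms in \cite{Z} treat weighted Rawlsian welfare, equitability up to any good and maximin shares in time polynomial in $n$ and $m$. For weighted envy-freeness up to any good (WEFX), that paper gives existence for equal weights, and asserts existence for arbitrary weights in a class that contains the power utilities $f_i(x)=C_ix^{a_i}$ with $C_i,a_i>0$. We ask how far these existence and tractability results can be extended for WEFX.

{\bf Our results are arranged as follows.} Proposition \ref{rigid} shows that given utilities admit WEFX allocations for all weights and all $m$ only when they are proportional. Theorem \ref{exist} gives the correct existence statement for power utilities. The main results are Theorems \ref{hard} and \ref{alg}. By the first, deciding existence is NP-complete even for concave and almost additive utilities, and the Exponential Time Hypothesis (ETH) excludes time $2^{o(n)}|S|^{\mathcal{O}(1)}$. By the second, time $2^{\mathcal{O}(n)}|S|^{\mathcal{O}(1)}$ suffices for every scenario. The same algorithm counts the ideals of each size in an $N$-element poset of width $k$ in time $2^{\mathcal{O}(k)}N^{\mathcal{O}(1)}$ (Corollary \ref{poset}). For power utilities, Theorem \ref{pseudo} gives an algorithm polynomial in $n$ and $m$ with unit-cost comparisons, and Theorem \ref{binary} proves NP-hardness for binary input.

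\begin{defin}
An allocation $x$ is WEFX if
\begin{equation}\label{wefx}
f_i(x_i)/w_i\geq f_i(x_j-1)/w_j\qquad\text{for all $i\neq j$ with $x_j\geq1$.}
\end{equation}
\end{defin}

For identical goods, this is the same as weighted envy-freeness up to one good (WEF1). If $m\leq n$, any allocation with entries in $\{0,1\}$ is WEFX. If $m>n$, someone receives at least two goods, so every WEFX allocation has all $x_i\geq1$. We use this observation throughout.

Chakraborty et al.\ \cite{CISZ} proved that WEF1 allocations exist for additive utilities. They also gave a non-additive counterexample with identical goods, in which one agent values all non-empty bundles equally. Montanari et al.\ \cite{MSST} give a strictly increasing variant and propose weaker fairness notions. Thus non-existence for concave utilities is known. To our knowledge, the complexity of deciding existence for identical goods had not been determined. In two related unweighted models, a single good is the tractable case. Aziz et al.\ \cite{AHLZ} decide whether an envy-free and Pareto optimal allocation exists for one divisible good with piecewise linear utilities, and prove hardness for three goods. Lin et al.\ \cite{LFC} show that eliminating envy by adding goods is polynomial for one type of added good and NP-complete for two.

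Our problem is also related to the partially ordered knapsack problem \cite{JN}. We use the standard reduction from Clique to that problem, and the dynamic program in Theorem \ref{pseudo} is of the kind that Kolliopoulos and Steiner \cite{KS} use for two-dimensional orders. Theorem \ref{binary} follows the idea of Lagarias \cite{L} that monotone inequalities in two variables can express simultaneous Diophantine conditions. The sources of the tools behind Theorem \ref{alg} are given in Section \ref{upper}.

\section{Existence of WEFX allocations}

\begin{prop}\label{rigid}
Utilities $f_1,\ldots,f_n$ on the non-negative integers admit a WEFX allocation for every $W$ and every $m$ if and only if they are positive multiples of one function.
\end{prop}

\begin{proof}
If all are multiples of $f$, repeatedly give a good to an agent minimizing $f(x_i)/w_i$. This preserves (\ref{wefx}).

Suppose that $f_1$ and $f_2$ are not proportional. Choose positive integers $s,t$ and weights $w_1,w_2$ with
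$$f_1(s)/f_1(t)<w_1/w_2<f_2(s)/f_2(t).$$
Let $m=s+t+n-1$. For $j\geq3$, take $w_j$ so small that $f_1(1)/w_j>f_1(m)/w_1$. A WEFX allocation must have $x_j=1$ for $j\geq3$, and hence $x_1+x_2=s+t+1$. If $x_1\leq s$, then $x_2-1\geq t$ and (\ref{wefx}) fails for $A_1$. Otherwise $x_1-1\geq s$ and $x_2\leq t$, and it fails for $A_2$.
\end{proof}

For power utilities put $\theta_i=1/a_i$. Then (\ref{wefx}) becomes
\begin{equation}\label{pw}
x_j-1\leq (w_j/w_i)^{\theta_i}x_i\qquad\text{for all } i\neq j.
\end{equation}
For example, let $W=(1,2)$, $f_1(x)=x$ and $f_2(x)=\sqrt{x}$. The conditions are $x_2\leq2x_1+1$ and $x_1\leq x_2/4+1$. They force $x_1\leq2$ and $x_2\leq5$, so no allocation of $m\geq8$ goods is WEFX.

This disproves Proposition 7(ii) of \cite{Z}, read as a statement about WEFX. (Its conclusion is printed as ``EFX'', but its proof and the outline of that paper concern WEFX.) The proof there uses $f_j^{-1}(w_j)$ where $f_i^{-1}(w_j)$ is needed. The correct statement is the following.

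\begin{thm}\label{exist}
Fix weights $w_i$ and power utilities with exponents $a_i$. If some pair satisfies $w_i<w_j$ and $a_i>a_j$, then WEFX allocations exist for only finitely many $m$. Otherwise they exist for every $m$.
\end{thm}

\begin{proof}
For such a pair, $\rho=w_j/w_i>1$ and $\theta_i<\theta_j$. Applying (\ref{pw}) twice gives
$$x_i\leq1+\rho^{-\theta_j}x_j\leq2+\rho^{\theta_i-\theta_j}x_i.$$
Thus $x_i$ is bounded independently of $m$. By (\ref{pw}), so is every other entry.

Suppose that there is no such pair. As in \cite{LMMS}, we add goods one at a time to unenvied agents, starting from $(1,\ldots,1)$. Here $A_i$ envies $A_j$ if $x_j>(w_j/w_i)^{\theta_i}x_i$. Giving a good to an unenvied agent preserves (\ref{pw}), so it suffices to exclude a cycle of envy. If $i\mapsto\pi(i)$ were such a cycle, summing logarithms along it would give
$$\sum_i\theta_i\ln w_{\pi(i)}<\sum_i\theta_i\ln w_i.$$
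This contradicts the rearrangement inequality, since $(\theta_i)$ and $(\ln w_i)$ are oppositely ordered.
\end{proof}

\section{Lower bounds for almost additive utilities}

An agent uses the same concave function to compare herself with all other agents. The next lemma shows that we can nevertheless prescribe these comparisons separately.

\begin{lemma}\label{realize}
Let $q_1,\ldots,q_n$ be positive integers with sum $Q$, let $T\in\{0,\ldots,Q\}$, and let $c_{ij}\in\{0,1\}$ for $i\neq j$. Given an integer $L\geq50Q^2$, one can construct in time $L^{\mathcal{O}(1)}$ a scenario with $n$ agents, at most $L^6$ goods and concave utilities with marginal values in $[1-1/L,1]$, whose WEFX allocations are in bijection with the integer solutions of
\begin{equation}\label{system}
\sum_iy_i=T,\qquad \frac{y_j}{q_j}\leq\frac{y_i}{q_i}+c_{ij}\quad(i\neq j).
\end{equation}
\end{lemma}

\begin{proof}
Relabel so that $q_1\leq\cdots\leq q_n$. Put $b_0=w_0=0$ and, for $j\in[n]$,
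$$b_j=q_jL^5+jL^3,\qquad w_j=w_{j-1}+(1-j/L^2)(b_j-b_{j-1}).$$
Let $m=T+\sum_jb_j$, so that $n<m\leq L^6$. Since $(1-n/L^2)b_j\leq w_j\leq b_j$, we have
\begin{equation}\label{weights}
1-1/L\leq w_j/(q_jL^5)\leq1+1/L.
\end{equation}
Set $\gamma=1/(2Q^2)$. For each agent $A_i$ define
$$p_{i0}=0,\qquad p_{ii}=b_i,\qquad p_{ij}=b_j-1+q_j(c_{ij}+\gamma)\quad(j\in[n]\setminus\{i\}).$$
Let $f_i$ be the piecewise linear function through the points $(p_{ij},w_j)$, $0\leq j\leq n$, with its last piece extended to the right. We have $|p_{ij}-b_j|\leq2Q$ and $b_j-b_{j-1}\geq L^3$. So the slope of the $j$-th piece differs from $1-j/L^2$ by at most $4Q/(L^3-4Q)\leq1/(2L^2)$. Hence the slopes are non-increasing and lie in $[1-1/L,1]$.

For an allocation $x$ with positive entries, write $y_i=x_i-b_i$ and $z_i=y_i/q_i$. Note that $x_i-p_{ii}=q_iz_i$ and $x_j-1-p_{ij}=q_j(z_j-c_{ij}-\gamma)$. The bounds on the slopes and (\ref{weights}) give
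$$L^5\Big(\frac{f_i(x_j-1)}{w_j}-1\Big)=\alpha(z_j-c_{ij}-\gamma),\qquad L^5\Big(\frac{f_i(x_i)}{w_i}-1\Big)=\beta z_i,$$
where $\alpha,\beta\in[1-2/L,1+2/L]$ depend on $i$, $j$ and $x$. Thus (\ref{wefx}) reads
\begin{equation}\label{approx}
\alpha(z_j-c_{ij}-\gamma)-\beta z_i\leq0.
\end{equation}
Suppose that all $|z_i|\leq4$. The left side of (\ref{approx}) then differs from $z_j-z_i-c_{ij}-\gamma$ by at most $20/L<\gamma$. The number $z_j-z_i-c_{ij}$ is an integer multiple of $1/(q_iq_j)$, so it is at most $0$ or at least $2\gamma$. Therefore (\ref{approx}) holds if and only if $z_j\leq z_i+c_{ij}$.

It remains to check that each of the two systems forces $|z_i|\leq4$. In both, $\sum_iq_iz_i=T$ gives $\min z_i\leq1$ and $\max z_i\geq0$. For a solution of (\ref{system}), it follows that all $z_i\in[-1,2]$; in particular, $b+y$ has positive entries. For a WEFX allocation, choose $i\neq j$ with $z_i$ smallest and $z_j$ largest. By (\ref{approx}), $z_j-2\leq(\beta/\alpha)z_i$ with $\beta/\alpha\in[1/2,2]$. Hence $z_j\leq4$ and $z_i\geq-4$.
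\end{proof}

A set of vertices in a digraph is \emph{closed} if no arc leaves it.

\begin{lemma}\label{closed}
Fix $\varepsilon>0$. Consider a digraph with $\nu$ vertices, positive integer vertex weights $h_v$ with sum $H$, and an integer $0<t<H$. In time $H^{\mathcal{O}(1)}$ one can construct a scenario with $2\nu$ agents and concave utilities with marginal values in $[1-\varepsilon,1]$, which has a WEFX allocation if and only if some closed set has weight $t$.
\end{lemma}

\begin{proof}
For each vertex $v$ take two agents $v,v'$, with $q_v=1$ and $q_{v'}=2h_v-1$. Put $c_{vv'}=c_{v'v}=0$, put $c_{vu}=0$ for each arc $u\to v$, and let all other $c_{ij}$ be $1$. Apply Lemma \ref{realize} with $Q=2H$, $T=2t$ and $L=\max\{50Q^2,\lceil1/\varepsilon\rceil\}$.

A solution of (\ref{system}) has $y_{v'}=(2h_v-1)y_v$, and so $\sum_vh_vy_v=t$. The integers $y_v$ differ pairwise by at most one, and $0<t<H$. Hence they all lie in $\{0,1\}$. Each arc $u\to v$ gives $y_u\leq y_v$, so $(y_v)$ is the indicator of a closed set of weight $t$. Conversely, every such indicator extends to a solution of (\ref{system}).
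\end{proof}

We use ETH in the form provided by the sparsification lemma \cite{IPZ}: there is a $\delta>0$ such that satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $\mathcal{O}(2^{\delta s})$.

\begin{thm}\label{hard}
Fix $\varepsilon>0$, and consider scenarios with concave utilities whose marginal values lie in $[1-\varepsilon,1]$.

(i) Deciding whether a WEFX allocation exists is NP-complete.

(ii) Under ETH, it cannot be decided in time $2^{o(n)}|S|^{\mathcal{O}(1)}$.
\end{thm}

\begin{proof}
Membership in NP is clear. For (i), let $(V,E)$ and $k$ be an instance of Clique with $2\leq k<|V|$ and $\binom k2\leq|E|$. Form a digraph on $V\cup E$ with arcs from each edge to its two ends. Give the members of $E$ weight $1$ and those of $V$ weight $|E|+1$. A closed set has weight $k(|E|+1)+\binom k2$ exactly when it consists of $k$ vertices and $\binom k2$ edges between them. Now apply Lemma \ref{closed}.

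For (ii), take a 3-CNF formula with $s$ clauses and $N\leq3s$ variables. Add the clause $\xi\vee\neg\xi$ for every variable $\xi$. Fix a positive integer $g$, and split the clauses into $r\leq4s/g+1$ non-empty groups of at most $g$ clauses, numbered $0,\ldots,r-1$.

The digraph has a vertex for each of the $2N$ literals. For each group, and each way of choosing one literal from every clause of the group, it also has a \emph{choice vertex} with arcs to the chosen literals. There are $\nu\leq2N+3^gr$ vertices. Put $K=\nu+1$. Give each literal weight $1$, give each choice vertex of group $a$ weight $K+K^22^a$, and let
$$t=N+Kr+K^2(2^r-1).$$
Then $0<t<H$. A set with $\lambda$ literals and $e_a$ choice vertices of group $a$ has weight $t$ if and only if
$$\lambda=N,\qquad\sum_ae_a=r,\qquad\sum_ae_a2^a=2^r-1.$$
The last two equations force every $e_a$ to be $1$. Otherwise some power of two is repeated, and carrying would produce a binary expansion of $2^r-1$ with fewer than $r$ ones. So a closed set of weight $t$ contains a literal of every clause. Because of the added clauses and $\lambda=N$, it contains exactly one literal of each variable, and it gives a satisfying assignment. Conversely, the true literals of a satisfying assignment, together with one suitable choice vertex per group, form a closed set of weight $t$.

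For fixed $g$ we have $\nu=\mathcal{O}(s)$ and $H\leq2^{4s/g}s^{\mathcal{O}(1)}$. By Lemma \ref{closed}, an algorithm with running time $2^{o(n)}|S|^c$, where $c\geq1$, would decide satisfiability in time $2^{Ccs/g+o(s)}$ for an absolute constant $C$. Choosing $g>Cc/\delta$ contradicts ETH.
\end{proof}

\section{A matching algorithm}\label{upper}

Let $E_1,\ldots,E_k$ be finite linearly ordered sets. By a \emph{lattice} we mean a possibly empty set $M\subseteq E_1\times\cdots\times E_k$ that is closed under coordinatewise maximum $\vee$ and minimum $\wedge$. An inequality between a non-decreasing function of one coordinate and a non-decreasing function of another is preserved by both operations. In particular, the vectors in $[m]^n$ satisfying (\ref{wefx}), with no condition on their sum, form a lattice.

Write $M_i$ and $M_{ij}$ for the projections of $M$ onto one and two coordinates. We store a lattice as the list of these projections. This is justified by two standard facts \cite{BP,JC}.

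\begin{lemma}\label{basic}
(i) A vector $x$ belongs to a lattice $M$ if and only if $(x_i,x_j)\in M_{ij}$ for all $i,j$.

(ii) Suppose that $M$ is defined by explicitly listed unary and binary relations closed under $\vee$ and $\wedge$. In polynomial time one can test whether $M$ is empty and, if it is not, find its least element and its projections.
\end{lemma}

\begin{proof}
For (i), if $x^{ij}\in M$ agrees with $x$ at $i$ and $j$, then $x=\bigvee_i\bigwedge_jx^{ij}$. For (ii), repeatedly delete any value that violates a unary relation or has no remaining partner in some binary relation. No value used by a solution is deleted. If every coordinate retains a value, then closure under $\wedge$ shows that the smallest remaining values form a solution. To find $M_{ij}$, run this test with $x_i$ and $x_j$ fixed.
\end{proof}

Suppose that all $|E_i|\leq N$, and let $\mathbb{F}$ be a prime field with more than $N+1$ elements. For functions $g_i:E_i\to\mathbb{F}\setminus\{0\}$, we call
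$$Z(M,g)=\sum_{x\in M}\prod_{i=1}^kg_i(x_i)$$
a \emph{lattice sum of dimension $k$}.

A variable can be summed out by taking prefix sums and branching on which other variable bounds its range, as in Chan's work on Klee's measure problem \cite{C}. Doing this for all variables produces up to $2^kk!$ terms. We instead eliminate at least half of the variables and merge the resulting terms into $2^{\mathcal{O}(k)}$ lattices. The proof that merging works (Claim 2) is modeled on the proof of the lattice property in two-sided matching markets \cite{DG}. Claim 3 uses the classical separability of modular functions (compare \cite{T}).

\begin{prop}\label{halve}
For $k\geq2$, a lattice sum of dimension $k$ can be written as a linear combination of at most $24^k$ lattice sums, each over a product of at most $k/2$ of the sets $E_i$. This takes $24^k(kN)^{\mathcal{O}(1)}$ steps and field operations.
\end{prop}

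\begin{proof}
We process the coordinates in the order $1,\ldots,k$. For each word $\tau\in\{+,-,0\}^l$ with $0\leq l\leq k$, we construct a lattice $M^\tau$ and nowhere zero functions $g_i^\tau$.

A coordinate $i\leq l$ with $\tau_i\neq0$ is called \emph{pinned}. Its values are pairs $(s,j)\in E_i\times([k]\setminus\{i\})$, ordered lexicographically. If $x_i=(s,j)$, then $j$ is the \emph{parent} of $i$ in $x$, and $i$ is a \emph{child} of $j$ with sign $\tau_i$. Every other coordinate keeps its set $E_i$ and its function $g_i$.

For the empty word take $M$. Now let $\tau$ have length $l-1$. Put $M^{\tau0}=M^\tau$. For $j\neq l$ and $t\in M^\tau_j$, define
$$\varphi_j^+(t)=\big(\max\{x_l:x\in M^\tau,\ x_j=t\},\,j\big),$$
and define $\varphi_j^-(t)$ in the same way with $\min$. Closure of $M^\tau$ under $\vee$ and $\wedge$ shows that these maps are non-decreasing. Let $M^{\tau+}$ consist of all vectors obtained from some $x\in M^\tau$ by replacing $x_l$ with a pair $(x_l,p)$ such that
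$$(x_l,p)\leq\varphi_j^+(x_j)\quad\text{for all }j\neq l.$$
Define $M^{\tau-}$ likewise by the conditions $(x_l,p)\geq\varphi_j^-(x_j)$. Forgetting the parent is a non-decreasing map, so both sets are lattices. Only the function of coordinate $l$ changes:
$$g_l^{\tau+}(s,p)=\kappa+\sum_{s'\in M^\tau_l,\ s'\leq s}g_l(s'),\qquad
g_l^{\tau-}(s,p)=-\kappa-\sum_{s'\in M^\tau_l,\ s'<s}g_l(s').$$
There are at most $N+1$ prefix sums, so we can choose $\kappa\in\mathbb{F}$ to make all these values non-zero.

Fix a word $\tau$ of length $l$. For pinned $i$ and $j\neq i$, let $\varphi_{ij}$ be the map $\varphi_j^{\tau_i}$ used when $i$ was pinned. If $j$ was pinned later, this map ignores the parent of $j$. Thus $\varphi_{ij}$ is non-decreasing, its values have second entry $j$, and every $x\in M^\tau$ satisfies

(A) \ $x_i\leq\varphi_{ij}(x_j)$ if $\tau_i=+$, and $x_i\geq\varphi_{ij}(x_j)$ if $\tau_i=-$.

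Let $\Omega^\tau$ be the set of $x\in M^\tau$ that also satisfy the following two conditions.

(B) \ $x_i=\varphi_{ij}(x_j)$ whenever $j$ is the parent of $i$.

(C) \ For each $i\leq l$, we have $\tau_i=0$ if and only if $i$ has a child smaller than $i$.

{\bf Claim 1.} For each $l$, we have $Z(M,g)=\sum_{|\tau|=l}\sum_{x\in\Omega^\tau}\prod_ig_i^\tau(x_i)$.

This is clear for $l=0$. Let $|\tau|=l-1$. The points of $\Omega^\tau$ in which $l$ has a child form $\Omega^{\tau0}$. For the other points, (B) and (C) do not involve $x_l$. These points therefore form a union of whole \emph{lines} of $M^\tau$, where a line is obtained by fixing all coordinates except $l$.

Consider such a line through $x$, and put
$$(a,p^-)=\max_{j\neq l}\varphi_j^-(x_j),\qquad(b,p^+)=\min_{j\neq l}\varphi_j^+(x_j).$$
The values of coordinate $l$ on this line are exactly the $s\in M^\tau_l$ with $a\leq s\leq b$. These conditions are clearly necessary. If they hold, then for each $j\neq l$ the projection $M^\tau_{lj}$ contains pairs $(s',x_j)$, $(s'',x_j)$ and $(s,t)$ with $s'\leq s\leq s''$. It then contains
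$$\big((s,t)\vee(s',x_j)\big)\wedge(s'',x_j)=(s,x_j),$$
and Lemma \ref{basic}(i) applies.

By (A) and (B), the line gives exactly one point of $\Omega^{\tau+}$, with $l$-th coordinate $(b,p^+)$, and exactly one point of $\Omega^{\tau-}$, with $l$-th coordinate $(a,p^-)$. Here (C) is preserved for $i<l$, because the new child $l$ is larger than $i$. Every point of $\Omega^{\tau+}$ and $\Omega^{\tau-}$ arises in this way from a unique line. Finally, the sum of $g_l$ along the line is $g_l^{\tau+}(b,p^+)+g_l^{\tau-}(a,p^-)$. This proves Claim 1 by induction.

The \emph{signature} of a point records, for each coordinate, its numbers of children of each sign. Let $\Omega^{\tau,\sigma}$ be the set of points of $\Omega^\tau$ with signature $\sigma$.

{\bf Claim 2.} Each $\Omega^{\tau,\sigma}$ is a lattice.

Take $x,y\in\Omega^{\tau,\sigma}$, and put $X=\{i:x_i>y_i\}$ and $Y=\{i:x_i<y_i\}$. Call a pinned coordinate $i$ \emph{moved} if its parent $p$ in $x$ differs from its parent $q$ in $y$. For each moved $i$, draw an arc labeled $i$, from $p$ to $q$ if $\tau_i=+$ and from $q$ to $p$ if $\tau_i=-$. Since the signatures agree, every vertex has equal in-degree and out-degree. Hence every arc lies on a directed cycle.

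If $\tau_i=+$ and $x_p\geq y_p$, then (A) and (B) give
$$\varphi_{iq}(y_q)=y_i<\varphi_{ip}(y_p)\leq\varphi_{ip}(x_p)=x_i<\varphi_{iq}(x_q).$$
If $\tau_i=-$ and $x_q\geq y_q$, they give
$$\varphi_{ip}(y_p)<y_i=\varphi_{iq}(y_q)\leq\varphi_{iq}(x_q)<x_i=\varphi_{ip}(x_p).$$
The strict inequalities hold because the pairs compared have different second entries. So if the tail of an arc is not in $Y$, then its label and head are in $X$. Exchanging $x$ and $y$ shows that if the head is not in $X$, then the label and tail are in $Y$. It follows that the vertices and labels of a directed cycle lie all in $X$ or all in $Y$. Therefore
\begin{equation}\label{side}
\{i,p,q\}\subseteq X\quad\text{or}\quad\{i,p,q\}\subseteq Y\qquad\text{for every moved }i.
\end{equation}
Let $z=x\vee y$, which belongs to $M^\tau$. For a moved $i$, condition (B) holds in $z$ by (\ref{side}). For a pinned $i$ with the same parent $p$ in $x$ and $y$, it holds because $\varphi_{ip}$ is non-decreasing. By (\ref{side}) again, each $j\in X$ has the same children in $z$ as in $x$, and each $j\notin X$ has the same children in $z$ as in $y$. So $z$ satisfies (C) and has signature $\sigma$. The same argument, with $X$ and $Y$ exchanged, applies to $x\wedge y$. This proves Claim 2.

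{\bf Claim 3.} Let $|\tau|=k$, let $\Omega=\Omega^{\tau,\sigma}$ be non-empty, and put $R=\{i:\tau_i=0\}$ and $\Gamma(x)=\prod_ig_i^\tau(x_i)$. Then $1\leq|R|\leq k/2$, and $\sum_{x\in\Omega}\Gamma(x)$ is a multiple of a lattice sum over $\prod_{r\in R}E_r$.

By (C), coordinate $1$ is pinned and its parent lies in $R$. Every member of $R$ has a child, children lie outside $R$, and each child has one parent. Thus $1\leq|R|\leq k/2$. Also by (C), the parent of a pinned $i$ lies in $R\cup[i-1]$. By (A) and (B), $x_i$ is the minimum (if $\tau_i=+$) or maximum (if $\tau_i=-$) of $\varphi_{ij}(x_j)$ over $j\in R\cup[i-1]$. Induction on $i$ shows that the projection of $\Omega$ onto $R$ is injective. Its image is a lattice.

Choose a maximal chain $x^0<x^1<\cdots<x^h$ in $\Omega$. By injectivity, step $a$ increases some coordinate $r(a)\in R$, so $h\leq kN$. For $x\in\Omega$, the point $z=(x\wedge x^a)\vee x^{a-1}$ equals $x^{a-1}$ or $x^a$, by maximality of the chain. It equals $x^a$ exactly when $x_{r(a)}\geq x^a_{r(a)}$. The identity $\Gamma(u)\Gamma(v)=\Gamma(u\vee v)\Gamma(u\wedge v)$ gives
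$$\frac{\Gamma(x\wedge x^a)}{\Gamma(x\wedge x^{a-1})}=\frac{\Gamma(z)}{\Gamma(x^{a-1})}.$$
Since $x^0$ and $x^h$ are the least and greatest elements of $\Omega$, multiplying over $a$ yields
\begin{equation}\label{separate}
\Gamma(x)=\Gamma(x^0)\prod_{r\in R}g'_r(x_r),\quad\text{where }
g'_r(s)=\prod_{a:\ r(a)=r,\ x^a_r\leq s}\frac{\Gamma(x^a)}{\Gamma(x^{a-1})}.
\end{equation}
The functions $g'_r$ are nowhere zero. This proves Claim 3.

It remains to compute the decomposition. There are at most $3^k$ words of each length. A signature consists of $2k$ non-negative integers with sum at most $k$, so there are at most $\binom{3k}{k}\leq8^k$ signatures. Every coordinate has at most $kN$ values. We compute the projections of all $M^\tau$ and $\Omega^{\tau,\sigma}$ by increasing length of $\tau$. For $M^\tau$, Lemma \ref{basic} applies directly.

Let $|\tau|=l-1$. If $\sigma$ gives $l$ a child, then $\Omega^{\tau0,\sigma}=\Omega^{\tau,\sigma}$. Otherwise, for each sign and each $p\neq l$, consider the points of $M^{\tau\pm}$ that come from $\Omega^{\tau,\sigma}$ and have $l$-th coordinate $\varphi_p^\pm(x_p)$. By Claim 2 and Lemma \ref{basic}(i), this piece is defined by known unary and binary relations closed under $\vee$ and $\wedge$. So Lemma \ref{basic}(ii) gives its projections. All its points have the same signature. Each $\Omega^{\tau\pm,\sigma'}$ is the union of the pieces with that sign and signature $\sigma'$, and its projections are the unions of theirs.

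Finally, a maximal chain is found by Lemma \ref{basic}(ii), starting from the least element. Given $x^{a-1}$, compute for each $i$ the least $y\in\Omega$ with $y\geq x^{a-1}$ and $y_i>x^{a-1}_i$, if there is one. Take a minimal one among these points as $x^a$.
\end{proof}

The proposition gives the following algorithm.

{\bf Name:} LS (Lattice Sum)\\
{\bf Input:} The projections of a lattice $M$ with $k$ coordinates, and nowhere zero functions $g_i$\\
{\bf Output:} $Z(M,g)$

1. {\bf if} $k=1$ {\bf then return} $\sum_{s\in M}g_1(s)$\\
2. {\bf for} $l=1,\ldots,k$, compute $M^\tau$, $g^\tau$ and all $\Omega^{\tau,\sigma}$ with $|\tau|=l$\\
3. $Z\leftarrow0$\\
4. {\bf for} each non-empty $\Omega^{\tau,\sigma}$ with $|\tau|=k$ {\bf do}\\
5. \qquad compute its projection $M'$ onto $R$, and $\Gamma(x^0)$ and $g'$ as in (\ref{separate})\\
6. \qquad $Z\leftarrow Z+\Gamma(x^0)\cdot{\rm LS}(M',g')$\\
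7. {\bf return} $Z$

The recursion has depth at most $\log_2k$ and at most $24^{k+k/2+k/4+\cdots}=576^k$ calls at each depth. The bound $N$ does not increase. Hence LS uses $576^k(kN)^{\mathcal{O}(1)}$ steps and field operations.

\begin{thm}\label{alg}
For every scenario $S$, with concave utilities or not, one can count the WEFX allocations, and find one if any exists, in deterministic time $2^{\mathcal{O}(n)}|S|^{\mathcal{O}(1)}$.
\end{thm}

\begin{proof}
If $m\leq n$, an entry larger than one forces a zero entry and violates (\ref{wefx}), so the answer is $\binom nm$. Let $m>n$, and let $M$ be the lattice of vectors in $[m]^n$ satisfying (\ref{wefx}). We need the coefficient of $\zeta^m$ in
$$\Phi(\zeta)=\sum_{x\in M}\zeta^{x_1+\cdots+x_n}.$$
This polynomial has degree at most $nm$ and coefficients at most $m^n$. Modulo a prime larger than $nm+1$, evaluate $\Phi$ at $\zeta=1,\ldots,nm+1$ by LS with $g_i(s)=\zeta^s$, and interpolate. Do this for the first $\lceil n\log_2m\rceil+1$ such primes, which are polynomially bounded in $nm$. The Chinese remainder theorem then gives the coefficient.

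To find an allocation, fix the coordinates one at a time to values that keep the count positive. Fixing a coordinate preserves the lattice property.
\end{proof}

\begin{cor}\label{poset}
The ideals of each size in a poset with $N$ elements and width $k$ can be counted in time $2^{\mathcal{O}(k)}N^{\mathcal{O}(1)}$.
\end{cor}

\begin{proof}
A partition into $k$ chains exists by Dilworth's theorem and can be found by bipartite matching. Encode an ideal by the sizes $x_1,\ldots,x_k$ of its intersections with the chains. Each comparability gives a relation of the form ``$x_i\geq a$ implies $x_j\geq b$'', which is closed under $\vee$ and $\wedge$. Now interpolate as in Theorem \ref{alg}.
\end{proof}

\section{The complexity for power utilities}\label{power}

By Theorem \ref{exist}, existence for power utilities depends on $m$ when a lighter agent has a larger exponent than a heavier one. The decision problem is easier here than in Theorem \ref{hard}, because the envy conditions can be drawn with points and lines in the plane. In the next theorem, comparing two weights, two exponents, or the two sides of (\ref{pw}) counts as one step.

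\begin{thm}\label{pseudo}
For power utilities, the existence of a WEFX allocation can be decided in $(nm)^{\mathcal{O}(1)}$ steps.
\end{thm}

\begin{proof}
Assume $m>n$. For $u=(i,t)\in[n]\times[m]$, put $\omega_u=\ln w_i$ and $\theta_u=\theta_i$. Let $P_u=(\omega_u,\ln t)$, and let $\ell_u$ be the line through $P_u$ with slope $\theta_u$. Draw an arc $v\to u$ if $P_v$ lies strictly above $\ell_u$. For $v=(j,s)$, this means $s>(w_j/w_i)^{\theta_i}t$.

A vector $x\in[m]^n$ satisfies (\ref{pw}) exactly when $\{(i,t):t<x_i\}$ is closed. Every closed set of size $m-n$ has this form, since $(i,s)\to(i,t)$ for $s>t$. So we must decide whether there is a closed set of size $m-n$.

Order the vertices by increasing $\omega_u$, breaking ties by decreasing $\theta_u$ and then arbitrarily. Write $v\Rightarrow u$ if $u$ is reachable from $v$, allowing $u=v$.

{\bf Claim.} If $v\Rightarrow u$ and $z$ lies between $v$ and $u$ in this order, then $v\Rightarrow z$ or $z\Rightarrow u$.

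A path from $v$ to $u$ either visits $z$ or has an arc whose ends lie on opposite sides of $z$. So we may assume that $v\to u$. Any of the arcs $z\to u$, $v\to z$ and $u\to z$ would prove the claim. If none is present, the affine function $d=\ell_z-\ell_u$ satisfies
$$d(\omega_u)\geq0,\qquad d(\omega_z)\leq0,\qquad d(\omega_v)>0.$$
As $\omega_z$ lies between $\omega_u$ and $\omega_v$, this forces $\omega_z=\omega_u$ and $d(\omega_u)=0$. The rule for ties then gives $d(\omega_v)=(\theta_z-\theta_u)(\omega_v-\omega_u)\leq0$, a contradiction. The claim follows.

Let $D(v)=\{u:v\Rightarrow u\}$. Write $u\prec v$ if $u$ precedes $v$ and neither is reachable from the other. By the claim, $\prec$ is transitive. Taking minimal generating sets shows that the non-empty closed sets are exactly the unions $D(z_1)\cup\cdots\cup D(z_r)$ with $z_1\prec\cdots\prec z_r$.

For $a<b<c$ we have $D(z_a)\cap D(z_c)\subseteq D(z_b)$. Indeed, for $u$ in the intersection, apply the claim to $z_a\Rightarrow u$ if $u$ follows $z_b$, and to $z_c\Rightarrow u$ if $u$ precedes $z_b$. The union therefore has size
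$$|D(z_1)|+\sum_{b=2}^r|D(z_b)\setminus D(z_{b-1})|.$$
Dynamic programming over the last vertex $z_r$ and the current size finds all attainable sizes in $(nm)^{\mathcal{O}(1)}$ steps.
\end{proof}

The last result shows that the dependence on $m$ cannot be replaced by a polynomial dependence on the binary input length, unless ${\rm P}={\rm NP}$.

\begin{thm}\label{binary}
If $m$, the rational weights and the rational exponents are written in binary, then deciding whether a WEFX allocation exists for utilities $x^{a_i}$ with $1/2\leq a_i\leq1$ is NP-hard.
\end{thm}

\begin{proof}
We reduce from Simultaneous Incongruences, which is NP-complete \cite[problem AN2]{GJ}. Given integers $1\leq r_j\leq d_j$ for $j\in[k]$, it asks for an integer $\xi$ with $\xi\not\equiv r_j\pmod{d_j}$ for all $j$. Put
$$e_j=4d_j,\quad s_j=4r_j,\quad B=\sum_j\frac1{e_j},\quad P=100k\prod_jd_j,\quad N=P^7,\quad\eta=\frac{4P^2}{N}.$$
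There are $k+2$ agents and $m=(2+B)N+5P^2$ goods; this is an integer. Set
$$(w_{k+1},\theta_{k+1})=(1,2),\qquad(w_{k+2},\theta_{k+2})=(1+\eta,1).$$
For $j\in[k]$, choose rationals $w_j\in(0,1/2]$ and $\theta_j\in[3/2,2]$ such that $\beta_j=w_j^2$ and $\alpha_j=w_j^{\theta_j}$ are within $N^{-2}$ of
$$\beta_j^*=\frac1{e_j}\Big(1-\frac{s_j+5/2}{N}\Big)\quad\text{and}\quad\alpha_j^*=\frac1{e_j}\Big(1-\frac{s_j-7/2}{N}\Big),$$
respectively. Once $w_j$ is chosen, we have $w_j^2<\alpha_j^*<\sqrt2\,w_j^2\leq w_j^{3/2}$, so a suitable $\theta_j$ exists. Both numbers are found in polynomial time by approximating $\sqrt{\beta_j^*}$ and $\ln\alpha_j^*/\ln w_j$ to $\mathcal{O}(\log N)$ bits. The numbers $\alpha_j$ and $\beta_j$ are within $3/N$ of $1/e_j$. For $|u-N|\leq P^4$, they satisfy
\begin{equation}\label{shift}
|e_j\alpha_ju-(u-s_j+7/2)|\leq\tfrac14,\qquad|e_j\beta_ju-(u-s_j-5/2)|\leq\tfrac14.
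\end{equation}

Suppose that $x$ is WEFX, and put $y=x_{k+1}$. The conditions (\ref{pw}) that involve $A_{k+1}$ are
$$\alpha_j(y-1)\leq x_j\leq\beta_jy+1,\qquad(1+\eta)(y-1)\leq x_{k+2}\leq(1+\eta)^2y+1.$$
Hence $|x_j-y/e_j|\leq3y/N+1$ and $|x_{k+2}-y|\leq12P^2y/N+1$. Since $y\leq m\leq PN$, summing gives $|m-(2+B)y|\leq13P^3$, and so $|y-N|\leq7P^3$. We may therefore apply (\ref{shift}) at $y-1$ and at $y$, obtaining
$$y-s_j+9/4\leq e_jx_j\leq y-s_j-9/4+e_j.$$
Thus $y-s_j$ has distance greater than $2$ from every multiple of $e_j$. If $4\xi$ is a multiple of $4$ nearest to $y$, then $\xi$ satisfies all the incongruences.

Conversely, suppose that they have a solution. By periodicity, there is a solution $\xi$ with $y=4\xi\in[N,N+P)$. Put $x_{k+1}=y$ and $x_j=\lceil(y-s_j)/e_j\rceil$ for $j\in[k]$, and give the remaining goods to $A_{k+2}$. The number $y-s_j$ is a multiple of $4$ but not of $e_j$, so
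$$y-s_j+4\leq e_jx_j\leq y-s_j-4+e_j.$$
By (\ref{shift}), $\alpha_jy\leq x_j\leq\beta_jy+1$. Since $|x_j-N/e_j|\leq P$, the number $x_{k+2}-y$ is within $(k+2)P\leq P^2/2$ of $5P^2$. As $4P^2\leq\eta y\leq9P^2/2$, we obtain
$$(1+\eta)y\leq x_{k+2}\leq(1+3\eta/2)y\leq(1+\eta)^{3/2}y.$$
Every agent now satisfies $x_i\geq w_i^{\theta_i}y$. Also $x_j-1\leq w_j^{\theta_i}y$ for all $i\neq j$. For $j\leq k$ this follows from $\theta_i\leq2$ and $w_j<1$, for $j=k+1$ it is trivial, and for $j=k+2$ it follows from $\theta_i\geq3/2$. These two inequalities give (\ref{pw}), so $x$ is WEFX.
\end{proof}

\end{document}
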